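# A Short Proof of the Index Rule for Constrained Spectrum Access with Frozen Information States

Claude

*Autonomous unpublished manuscript*

**Abstract: Ai and Abouzeid modeled opportunistic spectrum access (OSA) as a discounted bandit problem with independent two-state Markov channels, sensing errors, a per-slot collision constraint, and information states that stay frozen on unselected channels. Their main theorem says that myopic access together with Gittins index sensing is optimal in this model. We give a short, self-contained proof, valid against all history-dependent randomized policies. First, the myopic access rule imitates any other feasible rule by discarding acknowledgements. Then, a single sample-path identity shows that a channel of largest index can be moved to the front of any schedule at arbitrarily small loss. The proof uses no convexity and does not cite the Gittins index theorem. Finally, as a separate result, we give exact indices for the information states that can occur after an acknowledgement.**

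**Index Terms: Coupling, Gittins index, multi-armed bandit (MAB) problem, opportunistic spectrum access (OSA), separation principle.**

## I. INTRODUCTION

This paper revisits the *constrained partially observable multi-armed bandit* (C-POMAB) model of opportunistic spectrum access (OSA), due to Ai and Abouzeid [1]. In every slot, a secondary user decides (a) which of several independent Markov channels to sense and (b) how far to trust an imperfect sensor, subject to a cap on collisions with primary users. The model assumes that the user's knowledge of a channel, its *information state*, is frozen while the channel is not selected. The main theorem [1, Theorem 1] says that the two decisions separate under the discounted criterion: access can be myopic, and sensing can follow an index rule.

There are two difficulties. The access rule affects what the user learns as well as what it earns, so its best choice could depend on all the channels. Moreover, even with the access rule fixed, a multi-armed bandit (MAB) problem remains to be solved.

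Earlier work treats these difficulties with separate tools. Chen, Zhao, and Swami [2] prove a finite-horizon separation principle from the convexity of the value function. The proof in [1] combines convexity and a mixture identity for Bayes updates with the theorem of Gittins and Jones [3]. As written, it compares only access rules that are constant in time, and does so on one channel at a time. Whittle [4] extends the index theorem to controlled arms, under a dominance condition that must be verified for each model. The index theorem itself has been proved through retirement values [4], interchange arguments [5], prevailing charges [6], induction on a finite state space [7], and surrogate values [8]; see [9] for further references.

Our contribution is two-fold. First, we resolve both difficulties by letting one policy simulate another. The access step replaces the convexity argument with a coin toss. If the index theorem is cited, as in [1], that step is the whole proof. The sensing step then removes the citation by means of one identity between stopped sums. Second, independently of this proof, we calculate the indices considered in [1] without truncating the state space.

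The underlying ideas have precedents. Discarding acknowledgements is a garbling in the sense of Blackwell [10]. Moving a block of plays of the best arm to the front is the classical interchange [3], [5]. Replacing discounting by a random termination of each arm is also known [8], and leads to a model of the type studied in [11]. The simplification comes from performing the interchange *after* this replacement, when the order of the plays no longer affects the reward. We are not aware of an earlier use of the resulting identity (10).

Section II describes the model, and Section III states and proves the main theorem. Section IV calculates the indices, and Section V concludes.

## II. SYSTEM MODEL

We use the model of [1]. There are $n$ independent channels. Channel $i$ has bandwidth $w_i\ge 0$ and a known transition matrix $P^i=[p^i_{jm}]$ on the states $0$ (idle) and $1$ (busy). The sensor has false alarm probability $\epsilon$ and miss probability $\delta$.

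In slot $k=0,1,\dots$, the user selects a channel $a_k$ and an access rule $\vec q_k=(q^f,q^b)\in[0,1]^2$. It transmits with probability $q^f$ if the channel is sensed idle, and with probability $q^b$ otherwise. The probabilities of transmitting on an idle and on a busy channel are thus, respectively,

$$\lambda(\vec q)=q^f(1-\epsilon)+q^b\epsilon,\qquad \xi(\vec q)=q^f\delta+q^b(1-\delta).\tag{1}$$

A transmission on an idle channel $i$ earns $w_i$ and returns an acknowledgement (ACK). Otherwise there is no reward and no ACK. Only the presence or absence of the ACK is carried forward to later slots.

The information state $x^i_k\in[0,1]$ is the probability that the user assigns to channel $i$ being idle in slot $k$. Write $\mathbf x_k=(x^1_k,\dots,x^n_k)$. If $a_k=i$ and $\lambda=\lambda(\vec q_k)$, then an ACK arrives with conditional probability $\lambda x^i_k$, and

$$x^i_{k+1}=\begin{cases}p^i_{00},&\text{after an ACK},\\ f^i_\lambda(x^i_k),&\text{otherwise},\end{cases}\qquad x^j_{k+1}=x^j_k\quad(j\ne i),\tag{2}$$

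where

$$f^i_\lambda(x)=\frac{p^i_{00}(1-\lambda)x+p^i_{10}(1-x)}{1-\lambda x}.\tag{3}$$

When $\lambda x=1$, an ACK is certain, and we set $f^i_\lambda(x)=p^i_{10}$. The last equation in (2) is the assumption of frozen information states.

## III. OPTIMALITY OF THE INDEX RULE

### A. Formulation

A *policy* $\pi$ chooses $(a_k,\vec q_k)$ as a measurable function of the past observations and an independent random seed. This class contains the stationary policies of [1]. Let $R_k$ be the reward in slot $k$, and fix $\gamma\in(0,1)$ and $\xi_0\in[0,1]$. The C-POMAB problem is to maximize

$$J_\pi=E\Big\{\sum_{k\ge0}\gamma^kR_k\Big\}\tag{4}$$

subject to

$$\xi(\vec q_k)\le\xi_0\quad\text{for all }k.\tag{5}$$

Denote the supremum by $V(\mathbf x_0)$. It is at most $\max_i w_i/(1-\gamma)$.

The access rules satisfying (5) form a nonempty compact set. Let $\vec q^{\,*}$ maximize $\lambda(\vec q)$ on this set, and put $\lambda^*=\lambda(\vec q^{\,*})$. This is the *myopic* access rule.

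Next, suppose that channel $i$ starts from $x$ and is used with $\vec q^{\,*}$ in every slot. Let $Y_1,Y_2,\dots$ be its ACK indicators. Its Gittins index is

$$v^i(x)=\sup_{\tau\ge1}\frac{E\{\sum_{t=1}^{\tau}\gamma^{t-1}w_iY_t\}}{E\{\sum_{t=1}^{\tau}\gamma^{t-1}\}},\tag{6}$$

where $\tau$ ranges over the stopping times of this sequence, with the value $\infty$ allowed. We write $\wedge$ and $\vee$ for minimum and maximum.

### B. Results

*Theorem 1 ([1, Theorem 1]):* In the model of Section II, consider a policy that uses $\vec q^{\,*}$ in every slot and selects

$$a_k\in\arg\max_i v^i(x^i_k),$$

with ties broken arbitrarily. For every initial state $\mathbf x_0$, it maximizes (4) over all policies satisfying (5).

*Proof:* We may assume $\lambda^*>0$, since otherwise no feasible policy earns anything.

**Step 1: Myopic access suffices.** For each $i$, take a Markov chain $S^i_1,S^i_2,\dots$ with matrix $P^i$ and $\Pr\{S^i_1=0\}=x^i_0$. Put $Y^i_t=1$ if $S^i_t=0$ and a coin of bias $\lambda^*$ lands heads, and $Y^i_t=0$ otherwise. All chains and coins are independent. Call the sequence $Y^i$ *tape $i$*. A *schedule* reads the next unread entry of one tape in each slot, and earns $w_i$ for a $1$ on tape $i$. It chooses the tape using the entries already read and an independent seed.

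Any feasible policy $\pi$ can be run on the tapes. When $\pi$ chooses $(i,\vec q)$, read the next entry of tape $i$. If it is $1$, pass an ACK to $\pi$ with probability $\lambda(\vec q)/\lambda^*\le 1$. If it is $0$, pass no ACK.

Thus $\pi$ receives an ACK with probability $\lambda(\vec q)$ if the state behind the entry is idle, and never if it is busy, and only chain $i$ advances. Equation (2) is Bayes' rule for exactly this experiment. By induction on $k$, given what $\pi$ has seen before slot $k$, the states behind the next unread entries are independent and are idle with probabilities $x^1_k,\dots,x^n_k$. Hence the ACKs passed to $\pi$ have the law prescribed in Section II and are worth $J_\pi$.

The schedule that runs $\pi$ is paid for every $1$, passed on or not, so it earns at least $J_\pi$. Under $\vec q^{\,*}$ every $1$ is passed on, so the schedules are just the policies that always use $\vec q^{\,*}$. Therefore $V(\mathbf x_0)$ is the supremum of $J_\pi$ over schedules.

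**Step 2: A channel of largest index can go first.** Label the channels so that $\nu=v^1(x^1_0)$ is the largest index, and put

$$G_i(m)=\sum_{t=1}^m(w_iY^i_t-\nu).$$

Take $L_1,\dots,L_n$, independent of each other and of everything else, with $\Pr\{L_i>m\}=\gamma^m$ for $m\ge0$. *Mark* entry $L_i$ of tape $i$. Schedules do not see the marks. The *session* of a schedule $\pi$ consists of the entries it reads up to and including the first marked one. Let $N_i$ be the number of entries of tape $i$ in the session.

Given the tapes and the seed, the $k$ entries read before slot $k$ are all unmarked with probability $\gamma^k$. Hence

$$J_\pi-\frac{\nu}{1-\gamma}=E\Big\{\sum_i G_i(N_i)\Big\}.\tag{7}$$

Likewise, for every stopping time $\sigma\ge 0$ of tape $i$,

$$E\{G_i(\sigma\wedge L_i)\}=E\Big\{\sum_{t=1}^{\sigma}\gamma^{t-1}(w_iY^i_t-\nu)\Big\}\le0,\tag{8}$$

because $v^i(x^i_0)\le\nu$. All these sums are integrable, since the rewards are bounded and $E\{L_i\}<\infty$.

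Fix $\eta>0$. Since $v^1(x^1_0)=\nu$ and the denominator in (6) is bounded, there is a stopping time $\tau\ge1$ of tape 1 for which $T=\tau\wedge L_1$ satisfies $E\{G_1(T)\}\ge-\eta$.

Given a schedule $\pi$, define $\pi'$ as follows. It first reads $\tau$ entries of tape 1. It then runs $\pi$ from the beginning with the same seed, answering requests for those $\tau$ entries from memory without spending a slot.

Let $B=\{L_1\le\tau\}$. On $B$, the session of $\pi'$ is the first $T=L_1\ge N_1$ entries of tape 1. Off $B$, the $T=\tau$ entries read in advance are unmarked, so the session of $\pi'$ is their union with the session of $\pi$. In both cases, the counts for $\pi'$ are

$$N_1'=T\vee N_1,\qquad N_j'=(1-\mathbf 1_B)N_j\quad(j\ne1).\tag{9}$$

Since $G_1(T\vee N_1)+G_1(T\wedge N_1)=G_1(T)+G_1(N_1)$, we obtain the sample-path identity

$$\sum_iG_i(N_i')-\sum_iG_i(N_i)=G_1(T)-G_1(T\wedge N_1)-\sum_{j\ne1}\mathbf 1_B\,G_j(N_j).\tag{10}$$

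Every term subtracted on the right has nonpositive mean. To see this, fix $i$ and condition on the seed and on all the *other* tapes and marks. Let $\sigma$, possibly infinite, be the number of entries of tape $i$ that $\pi$ reads before reading a mark on another tape. Whether $\sigma>m$ is decided by the first $m$ entries of tape $i$. So $\sigma$ is a stopping time of that tape, and $N_i=\sigma\wedge L_i$. For $i\ne1$, the conditioning fixes $\mathbf 1_B$, and (8) applies to $\sigma$. For $i=1$, (8) applies to $\tau\wedge\sigma$.

Taking expectations in (10) and using (7) now gives $J_{\pi'}\ge J_\pi-\eta$.

**Step 3: Iteration.** The schedule $\pi'$ starts on channel 1, and its continuation earns at most $V(\mathbf x_1)$. Taking the supremum over $\pi$ and letting $\eta\to0$, we get

$$V(\mathbf x_0)\le E\{R_0+\gamma V(\mathbf x_1)\}\tag{11}$$

when slot 0 uses $\vec q^{\,*}$ on channel 1. This holds at every state and for every channel of largest index. Applying it $K$ times along the policy in the theorem gives

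$$V(\mathbf x_0)\le E\Big\{\sum_{k<K}\gamma^kR_k\Big\}+\gamma^K\,\frac{\max_i w_i}{1-\gamma}.$$

Letting $K\to\infty$ completes the proof. □

Notice how little is needed. Step 1 covers access rules that adapt to all the channels at once, without any property of $V$. Step 2 uses only the independence and boundedness of the tapes. It does not require the supremum in (6) to be attained, and it never follows the indices beyond their initial values. In particular, it needs neither the prevailing charges of [6] nor the value-function formulas of [4], [8]. Unlike [7], it allows infinitely many states, as this model requires. Finally, an interchange in discounted time must account for the delay of every reward, whereas here the entire effect is recorded by the counts (9).

## IV. EXACT GITTINS INDICES FOR MARKOVIAN CHANNELS

This section is not needed for Theorem 1. We fix one channel, drop its label, and write $\lambda=\lambda^*$ and $f=f_\lambda$. After an ACK followed by $j$ failures, the information state is $z_j=f^j(p_{00})$, where $f^j$ is the $j$th iterate. The next ACK then has probability $s_j=\lambda z_j$. In [1, Theorem 4], the indices of these states are approximated on a truncated chain, with $\lambda$ close to 1 when $p_{00}<p_{10}$. The following theorem concerns the untruncated chain.

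*Theorem 2:* For every $\lambda\in[0,1]$ and $j\ge0$, the index of $z_j$ is as follows.

*Case 1:* When $p_{00}\ge p_{10}$, with $d_l=\gamma^l\prod_{m=0}^{l-1}(1-s_m)$,

$$v(z_j)=\frac{ws_j}{1-\gamma\sum_{l=0}^{j}d_l(s_l-s_j)}.\tag{12}$$

*Case 2:* When $p_{00}<p_{10}$, $v(z_j)=ws_j$ for odd $j$, while for even $j$,

$$v(z_j)=\frac{\lambda w\,[(1-\gamma)z_j+\gamma p_{10}]}{1+\gamma p_{10}-\gamma(1-\lambda)p_{00}-\gamma\lambda z_j}.\tag{13}$$

*Proof:* See the Appendix. □

Formula (12) is a rearrangement of [1, (32) and (33)], except that [1] takes $s_0=p_{00}$, whereas the model gives $s_0=\lambda p_{00}$. The odd-index formula also appears in [1], for $\lambda$ close to 1. Formula (13) takes the place of the backward recursion given there.

## V. CONCLUSIONS AND FUTURE WORK

We have proved the main theorem of [1] by two simulations. Discarding acknowledgements shows that myopic access suffices, and replaying recorded ones shows that a channel of largest index can be sensed first. The replay depends on frozen information states, so the proof makes no optimality claim when unselected channels keep evolving. It would be interesting to know whether a version of (10) with an error term can bound the loss of the index rule on slowly varying channels.

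## APPENDIX: PROOF OF THEOREM 2

*Proof:* We use the standard method of showing that a threshold stopping rule is optimal. Fix $j$ and put $c=v(z_j)$. Let

$$H(x)=\sup_{\tau\ge1}E\Big\{\sum_{t=1}^\tau\gamma^{t-1}(wY_t-c)\Big\}$$

for a channel starting from $x$. By (6), $H(z_j)=0$. Define $r(x)=\lambda wx$, $h^+=h\vee0$, and

$$Qh(x)=h(p_{00})+(1-\lambda x)\big[h(f(x))-h(p_{00})\big].$$

We use two facts from discounted dynamic programming with bounded rewards [12]. First, $H$ is the limit of the iterates of $\Phi h=r-c+\gamma Qh^+$, starting from $h=0$. Second, the supremum is attained by any rule that, after the first slot, continues only where $H\ge0$ and stops only where $H\le0$.

We claim that $H$ is nondecreasing. By (3), $f$ takes values between $p_{00}$ and $p_{10}$. It is nondecreasing in Case 1 and nonincreasing in Case 2. Let $h$ be nondecreasing.

In Case 1, the bracket in $Qh$ is nonpositive and nondecreasing, so $Qh$ is nondecreasing. Hence $\Phi$ preserves the class of nondecreasing functions.

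In Case 2, the bracket is nonnegative and nonincreasing, so $Qh$ is nonincreasing. Consider the class of $h$ for which both $h$ and $r-h$ are nondecreasing. It contains $0$ and is preserved by $h\mapsto h^+$. It is also preserved by $\Phi$, because

$$r-\Phi h=c-\gamma Qh^+,\qquad \Phi h=(r+\gamma Qr)-\gamma Q(r-h^+)-c,$$

and $r+\gamma Qr$ is affine with slope $\lambda w[1+\gamma(p_{00}-p_{10})]\ge0$. This proves the claim.

Consequently, any rule that continues only at states $\ge z_j$ and stops only at states $\le z_j$ attains $H(z_j)=0$. Its ratio in (6) is therefore $v(z_j)$, and it remains to evaluate one such rule.

*Case 1:* Here $z_0\ge z_1\ge\cdots$, so we stop when the number of failures since the last ACK reaches $j+1$. Put $a=\sum_{l\le j}d_l$ and $b=\sum_{l\le j}d_ls_l$. Each ACK restarts the channel at $z_0$. From $z_0$, the expected discounted numbers of slots and of ACKs are thus $a/(1-\gamma b)$ and $b/(1-\gamma b)$. From $z_j$, the ratio is

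$$\frac{ws_j\,[1+\gamma b/(1-\gamma b)]}{1+\gamma s_ja/(1-\gamma b)}=\frac{ws_j}{1-\gamma b+\gamma s_ja},$$

which is (12).

*Case 2:* Here $z_0\le z_l$ for all $l$. Applying $f^j$ gives $z_j\ge z_{j+l}$ for odd $j$, and $z_j\le z_{j+l}$ for even $j$. For odd $j$, we therefore stop after one slot, which gives $ws_j$. For even $j$, we stop at the first ACK. Put $u=(z_j,1-z_j)$ and $M=\gamma\,\mathrm{diag}(1-\lambda,1)P$. The ratio is

$$\frac{u(I-M)^{-1}(\lambda w,0)^{\mathsf T}}{u(I-M)^{-1}(1,1)^{\mathsf T}},\qquad\text{where}\quad (I-M)^{-1}\propto\begin{bmatrix}1-\gamma p_{11}&\gamma(1-\lambda)p_{01}\\ \gamma p_{10}&1-\gamma(1-\lambda)p_{00}\end{bmatrix}.$$

Multiplying out gives (13). □
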